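# The Evaluation Cost of Aggregating Permutation Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the test statistics are needed to aggregate $K$ permutation tests at level $\alpha$ while adapting to their dependence. The benchmark is the aggregated test computed over the whole group, which for minimum merging is the Westfall–Young test. We require exact finite-sample validity, and rejection with high probability whenever the benchmark rejects with a fixed, arbitrarily small, relative margin. For minimum merging, procedures that fix their evaluations in advance need order $K^2/\alpha$ of them. This includes single-batch and two-batch aggregation. We construct an adaptive procedure that needs only order $K\log K/\alpha$, for every dataset and every dependence structure. Its p-value is the fraction of a computational budget that it uses. We prove a matching lower bound, which applies even to the Bonferroni test, so adapting to dependence costs only a constant factor. For general monotone merging functions, the optimal worst-case order is $K\log^2K/\alpha$.

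## 1 Introduction

A permutation test often has many candidate statistics, indexed for example by bandwidths, features or data splits. One can convert each statistic into a permutation p-value, merge the p-values, and calibrate the merged value by permutation. The resulting test is exact and takes account of the dependence among the statistics. When each statistic involves a kernel computation or a model fit, its cost is dominated by the number of times that a statistic is evaluated.

Schrab, Shah, Gretton and Kim [12] develop a finite-sample theory for two such constructions, single-batch (SB) and two-batch (TB) aggregation. Both evaluate all $K$ statistics on order $B$ transformed datasets. Under minimum merging the p-values may have to be resolved down to $\alpha/K$, so $B$ is of order $K/\alpha$ and the array has order $K^2/\alpha$ entries. The sequential procedure of [12] can stop after a few columns, but in the worst case it also fills the array.

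In this paper we ask how much of the array has to be computed. The answer is a near-linear number of entries, because only lower bounds on the p-values are needed. Showing that $K$ p-values are not small is cheap on a typical transformed dataset, whatever their dependence. If it is expensive on the observed dataset, that is evidence against the null hypothesis, and it can be calibrated exactly.

### 1.1 Contributions

- We introduce *lazy two-batch aggregation*, which reads the reference batch only as far as needed. It is valid in finite samples for all tuning parameters (Theorem 1).
- We show that it tracks the full-group test with $O(K\log K/\alpha)$ evaluations for minimum merging, and with $O(K\log^2K/\alpha)$ for any monotone merging function (Theorem 2). For the arithmetic mean, the cost can be made independent of $K$ (Proposition 2).
- We prove that $K\log K/\alpha$ is optimal for the minimum among all adaptive procedures, and that $K^2/\alpha$ is optimal among non-adaptive ones (Theorem 3).
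- We prove that the second logarithm is necessary for some monotone merging functions (Theorem 4).

### 1.2 Related work

**Permutation aggregation.** The benchmark goes back to Westfall and Young [13] and to nonparametric combination [10]. Ge, Dudoit and Speed [7] compute the minimum p-value correction from one array instead of two nested layers of resampling. The SB and TB procedures of [12] are our starting point. All of these methods evaluate every statistic on every transformation that they use.

**Sequential Monte Carlo tests.** Besag and Clifford [1] stop resampling after a given number of exceedances, and [6] allocates resamples across many hypotheses. Zhang, Zou and Tse [14] recover the Benjamini–Hochberg rejections of a $K\times B$ array from about $K\sqrt B$ draws, under a model with independent p-values.

The closest precedent for our upper bound is the work of Fischer, Barry and Ramdas [4]. Their sequential Benjamini–Hochberg procedure rejects the hypotheses that are still running once there are many of them, and a harmonic sum then bounds the number of draws by order $K\log K/\alpha$. Its critical values are fixed in advance, and its error guarantee assumes independence or positive dependence. They also give a sequential version of maxT, which compares statistics without converting them to p-values. Here the critical value is itself unknown, and it depends on the p-values of the transformed datasets as well as those of the observed one.

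**Nested resampling.** The cost of the double bootstrap has been reduced by sequential stopping [5] and by asymptotic approximation [2]. These works do not address the dependence on the number of statistics.

**Bandits and noisy queries.** Kaufmann, Koolen and Garivier [9] show that sampling the arm with the smallest lower confidence bound is asymptotically optimal for certifying that all means exceed a known threshold. We use their sampling rule for the minimum. Their lower bounds do not apply here, since evaluations on a common transformation are dependent and a procedure can exploit this. Theorem 4 builds on the fact, due to Feige et al. [3], that noise adds a logarithmic factor to the query complexity of parity but not to that of OR.

### 1.3 Organization

Section 2 defines the benchmark and the cost of a test. Section 3 presents the procedure and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in Appendix A.

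### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$, $H_n=\sum_{i\le n}1/i$ and $a_+=\max(a,0)$. A random variable $U$ is super-uniform if $\mathbb P(U\le u)\le u$ for all $u\ge0$. Inequalities between vectors are coordinatewise, and $e_k$ is the $k$-th unit vector. Constants hidden in $\lesssim$ and $\asymp$ depend only on the accuracy parameters $\varepsilon$ and $\beta$ introduced below. Throughout, $K\ge2$.

## 2 Setup and the cost of aggregation

### 2.1 The oracle test

A finite group $\mathcal G$ acts on the sample space, and the null hypothesis states that $g\mathbf X$ has the same law as the data $\mathbf X$ for every $g\in\mathcal G$. Given real statistics $T^1,\dots,T^K$, the exact permutation p-values of a dataset $x$ are
$$
\pi_k(x)=\mathbb P_g\big(T^k(gx)\ge T^k(x)\big),\qquad \pi=(\pi_1,\dots,\pi_K),
$$
where $g$ is uniform on $\mathcal G$. For every fixed $x$, each $\pi_k(gx)$ is super-uniform [12, Lemma 1].

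A *merging function* is a coordinatewise nondecreasing measurable map $f:[0,\infty)^K\to\mathbb R$. For $\varepsilon\ge0$, define
$$
p^\star_\varepsilon(x)=\mathbb P_g\Big(f\big(e^{-\varepsilon}\pi(gx)\big)\le f\big(e^{\varepsilon}\pi(x)\big)\Big).
$$
Then $p_0^\star$ is the SB p-value computed from the whole group, which we call the *oracle*. For $\varepsilon>0$, near-ties are counted against the observed data.

### 2.2 Evaluation cost

A *procedure* is a randomized algorithm that accesses the data only through *evaluations*. In each evaluation it chooses a pair $(g,k)$, possibly using earlier answers, and receives the number $T^k(g\mathbf X)$. It is *non-adaptive* if all pairs are chosen before any answer is seen.

**Definition 1.** Fix $\alpha,\beta\in(0,1)$ and $\varepsilon\in(0,1/2]$. A procedure *tracks the oracle* if

- **(V)** it rejects with probability at most $\alpha$ under the null hypothesis, and
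- **(P)** it rejects with probability at least $1-\beta$ on every dataset $x$ with $p^\star_\varepsilon(x)\le(1-\varepsilon)\alpha$.

Let $N(f)$ be the least $N$ such that, for every group and every choice of $K$ statistics, some procedure tracks the oracle and never makes more than $N$ evaluations. Define $N_{\rm fix}(f)$ in the same way for non-adaptive procedures.

Condition (V) has no error term. Condition (P) holds dataset by dataset, so under any alternative the power is at least
$$
(1-\beta)\,\mathbb P\big(p^\star_\varepsilon(\mathbf X)\le(1-\varepsilon)\alpha\big).
$$
It also gives a version of the dominance result [12, Theorem 2]. Suppose that $f$ is positively homogeneous, and that the rule $f\le c$ has level $(1-\varepsilon)\alpha$ under arbitrary dependence. Then (P) applies whenever $f(\pi(x))\le e^{-2\varepsilon}c$.

A margin on the level alone would not give a finite cost, as the next result shows.

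**Proposition 1.** *Let $f=\min$, $\alpha\le(1-\beta)/4$ and $K\ge 8/(1-\beta)$. No finite number of evaluations suffices, for all groups, to satisfy (V) and to reject with probability $1-\beta$ whenever $p_0^\star(x)\le\alpha/2$.*

## 3 Lazy two-batch aggregation

### 3.1 Procedure

Let $g_0$ be the identity. Draw a testing batch $g_1,\dots,g_B$ and a reference sequence $\tilde g_1,\tilde g_2,\dots$, all independent and uniform on $\mathcal G$. Write $T_b^k=T^k(g_b\mathbf X)$ and $\tilde T_t^k=T^k(\tilde g_t\mathbf X)$. For a parameter $h>0$, set
$$
W_b^k(t)=\sum_{s=1}^t\mathbf 1\{\tilde T_s^k\ge T_b^k\},\qquad
L_b^k(t)=\max_{1\le s\le t}\frac{(W_b^k(s)-h)_+}{s}.
$$
The quantity $L_b^k(t)$ is a lower confidence bound for $\pi_k(g_b\mathbf X)$, obtained by reading reference column $k$ to depth $t$.

Each row $b$ keeps its own depths $t_1,\dots,t_K$, all initially equal to an integer $m\ge1$. A *step* increases one depth by one and so needs at most one evaluation. The column is chosen by one of two rules, with ties going to the smallest index.

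- **Minimum rule**, for $f=\min$: choose the column with the smallest bound $L_b^k(t_k)$.
- **General rule**, for any $f$: choose the column with the smallest count $W_b^k(t_k)$.

Let $S_b(c)=f(L_b^1(t_1),\dots,L_b^K(t_K))$ be the score of row $b$ after $c$ steps. It is nondecreasing in $c$.

> **Algorithm 1: Lazy two-batch aggregation (LTB)**
>
> **Input:** data, statistics, merging function $f$, level $\alpha$, parameters $B,m,C,h$.
>
> 1. **Initialization.** Evaluate $T_b^k$ and $\tilde T_t^k$ for all $b\in[B]_0$, $t\in[m]$ and $k\in[K]$.
> 2. **Observed row.** Take $R_0=C$ steps in row $0$.
> 3. **Transformed rows.** For each $b\in[B]$, take steps until the score exceeds $S_0(C)$ or $C$ steps have been taken. Let $R_b\in[C]_0$ be the number of steps.
> 4. **Calibration.** Set $p_{\rm LTB}=\dfrac{R_0+\dots+R_B}{(B+1)C}$.
> 5. **Decision.** Reject if $p_{\rm LTB}\le\alpha$.

As soon as a further step would take the total above $\alpha(B+1)C$, we stop without rejecting. The decision therefore never needs more than
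$$
K(B+1+m)+\alpha(B+1)C \tag{1}
$$
evaluations.

### 3.2 Finite-sample validity

Any row whose final score is at most that of the observed row uses all $C$ steps. Hence $p_{\rm LTB}$ is at least an ordinary rank p-value.

**Theorem 1.** *Under the null hypothesis, $p_{\rm LTB}$ is super-uniform for every merging function and all values of $B,m,C,h$.*

### 3.3 Power and cost

Let $\kappa=1$ for the minimum rule and $\kappa=K$ for the general rule. We take
$$
h=\frac{\log(3\kappa/\beta)}{\varepsilon},\quad
A=\frac{168Kh}{\beta\varepsilon^2},\quad
B+1=\Big\lceil\frac{8\log(3/\beta)}{\varepsilon^2\alpha}\Big\rceil,\quad
m=\Big\lceil\frac1\alpha\Big\rceil,\quad
C=m\lceil3A\log A\rceil. \tag{2}
$$
The following lemma says that the observed score rarely overshoots, and that the transformed scores rise quickly.

**Lemma 1.** *Condition on $\mathbf X=x$, take $h$ as in (2), and let $m\ge1$ be arbitrary.*

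*(a) With probability at least $1-\beta/3$, we have $S_0(c)\le f(e^\varepsilon\pi(x))$ for all $c$.*

*(b) For each $b\in[B]$ there are random integers $\sigma_1,\dots,\sigma_K$ with $\mathbb P(\sigma_k>t)\le 14h/(\varepsilon t)$ for all $t\ge1$, such that*
$$
S_b(c)\ge f\big(e^{-\varepsilon}\pi(g_bx)\big)\quad\text{for all }c\ge D_b:=\sum_{k=1}^K(\sigma_k-m)_+ .
$$

The tail bound uses only the super-uniformity of each coordinate. By linearity of expectation, $\min(D_b,C)$ has mean $\lesssim Kh\log K$ under any dependence. A budget of order $1/\alpha$ times this mean therefore suffices for all but a small multiple of $\alpha$ of the rows.

**Theorem 2.** *With the parameters (2), LTB tracks the oracle. Its number of evaluations is at most a universal constant times*
$$
\frac{K}{\alpha\beta\varepsilon^5}\,\log\frac{K}{\beta\varepsilon}\,\log\frac{3\kappa}{\beta}\,\log\frac3\beta .
$$
*In particular,*
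$$
N(\min)\lesssim\frac{K\log K}{\alpha},\qquad N(f)\lesssim\frac{K\log^2K}{\alpha}\quad\text{for every merging function }f.
$$

The procedure need not estimate the observed p-values. If they are all near $\alpha/K$, doing so by resampling each one would take order $K^2/\alpha$ evaluations. LTB instead leaves their lower bounds small, which can only favor rejection.

The same argument covers two variants.

**Proposition 2.** *(a) $N_{\rm fix}(\min)\lesssim K^2/\alpha$. (b) For the arithmetic mean, $N(f)\lesssim\log(2/\alpha)/\alpha$ for every $K$.*

Part (b) applies, for instance, to averaging p-values over all possible splits of a sample.

## 4 Lower bounds

### 4.1 Minimum merging

The procedures of Definition 1 see the numerical values of the statistics and may choose their transformations. The bounds below therefore also cover studentization, tail extrapolation and the reuse of informative transformations.

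**Theorem 3.** *If $\alpha\le(1-\beta)/4$, then*
$$
N(\min)\ge\frac{(1-\beta)^2}{32}\,\frac{K\log K}{\alpha},\qquad
N_{\rm fix}(\min)\ge\frac{(1-\beta)^2}{4}\,\frac{K^2}{\alpha}.
$$
*For any fixed $u>0$, both bounds remain true if (P) is required only on datasets with $\min_k\pi_k(x)\le u$.*

The last statement covers Monte Carlo versions of the Bonferroni test. In the worst case, tracking the Westfall–Young test is thus as cheap as tracking the Bonferroni test, up to a constant.

The proof rests on the observation that, before accepting, a procedure must usually have seen each observed statistic matched or exceeded. We construct a null law under which, with probability above $\alpha$, the $i$-th smallest p-value is of order $i\alpha/K$ for all $i\le\sqrt K$. The costs of finding the exceedances then form a harmonic sum. We stop at $\sqrt K$ so that a transformation which is extreme for one statistic is of little help with the others.

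### 4.2 General merging functions

For the minimum, only one of the lower bounds in the observed row needs to be correct. The general rule makes all $K$ of them correct, at the price of a second logarithm. This price cannot be avoided in general.

**Theorem 4.** *There are $c,K_0>0$, depending only on $\beta$, such that for all $K\ge K_0$ and $\alpha\le(1-\beta)/500$, some merging function satisfies $N(f)\ge cK\log^2K/\alpha$.*

In the parameter ranges of Theorems 3 and 4, we conclude that
$$
N(\min)\asymp\frac{K\log K}{\alpha},\qquad
\sup_fN(f)\asymp\frac{K\log^2K}{\alpha},\qquad
N_{\rm fix}(\min)\asymp\frac{K^2}{\alpha}.
$$

## 5 Discussion

The quadratic cost of permutation aggregation comes from fixing the evaluations in advance. Exact validity and adaptation to dependence can both be had at near-linear cost.

The bounds are sharp in $K$ and $\alpha$ only. We have not optimized the constants or the dependence on $\varepsilon$ and $\beta$, and the parameters (2) are too conservative for moderate $K$. Theorem 1 permits any other tuning, but we have not studied this numerically. LTB tests the global null and does not identify the statistics responsible for a rejection. Our cost model also ignores any computation shared between statistics.

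Two questions remain open. One is whether familiar rules, such as those of Fisher and Simes, need the second logarithm; the function in Theorem 4 is constructed for the purpose. The other is the optimal cost when evaluations must be issued in a few parallel rounds.

## References

1. Besag, J. and Clifford, P. (1991). Sequential Monte Carlo p-values. *Biometrika*, 78:301–304.
2. Davidson, R. and MacKinnon, J. G. (2007). Improving the reliability of bootstrap tests with the fast double bootstrap. *Computational Statistics & Data Analysis*, 51:3259–3281.
3. Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018.
4. Fischer, L., Barry, T. and Ramdas, A. (2024). Multiple testing with anytime-valid Monte Carlo p-values. arXiv:2404.15586.
5. Gandy, A. (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *Journal of the American Statistical Association*, 104:1504–1511.
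6. Gandy, A. and Hahn, G. (2014). MMCTest: a safe algorithm for implementing multiple Monte Carlo tests. *Scandinavian Journal of Statistics*, 41:1083–1101.
7. Ge, Y., Dudoit, S. and Speed, T. P. (2003). Resampling-based multiple testing for microarray data analysis. *Test*, 12:1–77.
8. Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. *Test*, 27:811–825.
9. Kaufmann, E., Koolen, W. M. and Garivier, A. (2018). Sequential test for the lowest mean: from Thompson to Murphy sampling. *Advances in Neural Information Processing Systems*, 31.
10. Pesarin, F. and Salmaso, L. (2010). *Permutation Tests for Complex Data*. Wiley.
11. Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.
12. Schrab, A., Shah, R., Gretton, A. and Kim, I. (2026). Aggregation of statistical evidence under exchangeability. arXiv:2607.15823.
13. Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley.
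14. Zhang, M. J., Zou, J. and Tse, D. (2019). Adaptive Monte Carlo multiple testing via multi-armed bandits. *International Conference on Machine Learning*, PMLR 97.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Under the null we may replace $\mathbf X$ by $g\mathbf X$, for an independent uniform $g$. The elements $g,g_1g,\dots,g_Bg,\tilde g_1g,\dots$ are i.i.d. uniform, so the testing and reference datasets are jointly exchangeable [8]. Each $S_b(C)$ is the same function of $g_b\mathbf X$ and of the reference datasets. Hence $S_0(C),\dots,S_B(C)$ are exchangeable.

If $S_b(C)\le S_0(C)$, then $R_b=C$, because scores are nondecreasing. Therefore
$$
p_{\rm LTB}\ge\frac1{B+1}\sum_{b=0}^B\mathbf 1\{S_b(C)\le S_0(C)\},
$$
and the right-hand side is super-uniform. ∎

### A.2 Proof of Lemma 1

Given $g_b$, the process $W_b^k$ has i.i.d. Bernoulli increments with mean $\pi_k:=\pi_k(g_bx)>0$. We drop the index $b$. No independence between columns is used.

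**Part (a).** The process $\exp\{\varepsilon W^k(t)-t\pi_k(e^\varepsilon-1)\}$ is a nonnegative supermartingale starting at one. Since $e^\varepsilon-1\le\varepsilon e^\varepsilon$, it exceeds $e^{\varepsilon h}$ whenever $W^k(t)>h+e^\varepsilon\pi_kt$. Ville's inequality gives
$$
\mathbb P\big(\sup_tL^k(t)>e^\varepsilon\pi_k\big)\le e^{-\varepsilon h}=\frac{\beta}{3\kappa}.
$$
For the minimum rule, apply this to one index that minimizes $\pi_k$. For the general rule, take a union bound over $k$ and use the monotonicity of $f$.

**Part (b), Step 1: Waiting times.** Let $\tau_{k,j}$ be the first $t$ with $W^k(t)=j$. For an integer $j>h$, define the event
$$
E_{k,j}=\{\tau_{k,j}\le e^\varepsilon(j-h)/\pi_k\}.
$$
On this event, $L^k(\tau_{k,j})\ge e^{-\varepsilon}\pi_k$. On its complement, $W^k(t)\le j-1$ at $t=\lfloor e^\varepsilon(j-h)/\pi_k\rfloor$. We have $\pi_kt\ge e^\varepsilon(j-h)-1$, so Markov's inequality for $e^{-\varepsilon W^k(t)}$ yields
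$$
\begin{aligned}
\mathbb P(E_{k,j}^c\mid g_b)&\le\exp\{\varepsilon(j-1)-\pi_kt(1-e^{-\varepsilon})\}\\
&\le\exp\{\varepsilon j-(e^\varepsilon-1)(j-h)\}\le\exp\{\varepsilon h-\varepsilon^2(j-h)/2\}.
\end{aligned}
$$

**Step 2: The depths.** For the minimum rule, let $J_k$ be the first $j>h$ for which $E_{k,j}$ holds. For the general rule, let all the $J_k$ equal the first $j>h$ for which $E_{1,j},\dots,E_{K,j}$ hold together. Put $\sigma_k=\tau_{k,J_k}$. Then
$$
L^k(\sigma_k)\ge e^{-\varepsilon}\pi_k,\qquad \sigma_k\le2J_k/\pi_k .
$$
A union bound over $\kappa\le e^{\varepsilon h}$ events gives, for all real $y\ge0$,
$$
\mathbb P(J_k>y\mid g_b)\le G(y):=\min\big\{1,\ e^{2\varepsilon h-\varepsilon^2(y-1-h)/2}\big\}.
$$
Since $\varepsilon\le1/2$ and $\varepsilon h\ge1$,
$$
\int_0^\infty G(y)\,dy=1+h+\frac{4h}\varepsilon+\frac2{\varepsilon^2}\le\frac{7h}\varepsilon .
$$
The function $G$ is nonincreasing, and $\pi_k$ is super-uniform under a uniform $g_b$. Hence
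$$
\mathbb P(\sigma_k>t)\le\mathbb E\,G(\pi_kt/2)\le\int_0^1G(ut/2)\,du\le\frac{14h}{\varepsilon t}.
$$

**Step 3: Counting steps.** At most $D_b$ steps can be taken in columns $k$ whose current depth is below $\sigma_k$.

Under the minimum rule, suppose that the score is below $e^{-\varepsilon}\min_k\pi_k$. The chosen column then has $L^k(t_k)<e^{-\varepsilon}\pi_k$, so $t_k<\sigma_k$. Thus the score reaches $e^{-\varepsilon}\min_k\pi_k$ within $D_b$ steps.

Under the general rule, suppose that some count is below the common value $J_1$. The chosen column then has a count below $J_1$, so $t_k<\sigma_k$. Thus within $D_b$ steps we have $t_k\ge\sigma_k$ for every $k$, and the monotonicity of $f$ gives the claim. ∎

### A.3 Proof of Theorem 2

Condition (V) is Theorem 1, and the cost follows by substituting (2) into (1). To prove (P), fix $x$ with $p^\star_\varepsilon(x)\le(1-\varepsilon)\alpha$ and put $\nu=\alpha(B+1)$.

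Call $b\in[B]$ *close* if $f(e^{-\varepsilon}\pi(g_bx))\le f(e^\varepsilon\pi(x))$. The number $Z$ of close rows is binomial with mean at most $(1-\varepsilon)\nu$. Chernoff's bound gives
$$
\mathbb P\big(Z>(1-\varepsilon/2)\nu\big)\le e^{-\varepsilon^2\nu/8}\le\beta/3. \tag{3}
$$

Next, since $A\ge10$,
$$
\sum_{t=m}^{m+C-1}\frac1t\le1+\log(2+3A\log A)\le3\log A .
$$
Lemma 1(b) therefore implies
$$
\mathbb E\min(D_b,C)\le\sum_{k=1}^K\sum_{t=m}^{m+C-1}\mathbb P(\sigma_k>t)\le\frac{\beta\varepsilon}{12}\,3A\log A\le\frac{\beta\varepsilon\alpha C}{12}. \tag{4}
$$
By Markov's inequality, $Y=\sum_{b=1}^B\min(D_b,C)$ is at most $\varepsilon\nu C/4$ with probability at least $1-\beta/3$.

On the event in Lemma 1(a), every row that is not close satisfies $S_b(D_b)>S_0(C)$, so that $R_b\le\min(D_b,C)$. With probability at least $1-\beta$, we conclude that
$$
\sum_{b=0}^BR_b\le C+CZ+Y\le C\big\{1+(1-\varepsilon/4)\nu\big\}\le\nu C,
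$$
where the last step uses $\varepsilon\nu\ge4$. This is the event $p_{\rm LTB}\le\alpha$. ∎

### A.4 Proof of Proposition 2

**(a)** Keep $h,A,B$ from (2) with $\kappa=1$, set $m=\lceil A/\alpha\rceil$, and take no steps. Reject if at most $\nu$ indices $b\in[B]_0$ satisfy $S_b(0)\le S_0(0)$. This procedure is non-adaptive, costs $K(B+1+m)\lesssim K^2/\alpha$, and is valid by exchangeability.

By Lemma 1(b), $\mathbb P(D_b>0)\le14Kh/(\varepsilon m)\le\beta\varepsilon\alpha/12$. So at most $\varepsilon\nu/4$ rows have $D_b>0$, except with probability $\beta/3$. On the event in Lemma 1(a), every counted row $b\ge1$ is close or has $D_b>0$. Together with (3), this gives (P).

**(b)** Draw i.i.d. uniform indices $k_1,k_2,\dots\in[K]$, shared by all rows. Given $g_b$ and $\mathbf X=x$, the indicators $\mathbf 1\{\tilde T_t^{k_t}\ge T_b^{k_t}\}$ are i.i.d. Bernoulli with mean $\bar\pi(g_bx)=K^{-1}\sum_k\pi_k(g_bx)$. Each costs at most two evaluations.

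Run LTB on this single column, with $\kappa=m=1$ and with $h,B$ as in (2). The proof of Theorem 1 is unchanged. The variable $2\bar\pi(g_bx)$ is super-uniform [11], so Lemma 1 holds with $28$ in place of $14$. Thus $\mathbb E\min(D_b,C)\le28h(1+\log C)/\varepsilon$, and the final bound in (4) holds for some $C\lesssim\log(2/\alpha)/\alpha$. The rest of Section A.3 applies, and the cost is at most $2(B+1)+2\nu C$. ∎

### A.5 Proof of Theorem 3

All the lower bounds use the following model. The data form an $n\times K$ array with rows $X_0,\dots,X_{n-1}$, the group permutes the rows, and $T^k(x)=x_{0k}$. An evaluation reads one entry, and $\pi_k(x)$ is the fraction of entries in column $k$ that are at least $x_{0k}$. Arrays with i.i.d. rows satisfy the null hypothesis. We may assume that no entry is read twice. Put
$$
\rho=\frac{2\alpha}{1-\beta}\le\frac12 .
$$
Take $n\ge\max(2eK/\alpha,1/u)$. By a union bound, $\min_k\pi_k(x)=1/n$ implies $p^\star_\varepsilon(x)\le eK/n\le\alpha/2$, so (P) applies to every such array. Consider a procedure with budget $N$.

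**Step 1: A null law.** Let $M=\lfloor\sqrt K\rfloor$. The rows are i.i.d., and each is zero with probability $1-\rho$. Otherwise, choose distinct columns $k_1,\dots,k_M$ uniformly at random, place $1/i$ in column $k_i$, and place zeros elsewhere. By (V),
$$
\mathbb P(\text{accept}\mid X_0\ne0)\ge1-\frac\alpha\rho=\frac{1+\beta}2 . \tag{5}
$$
Fix a nonzero value of $X_0$ for which the conditional acceptance probability is at least $(1+\beta)/2$, and let $k_1,\dots,k_M$ be its columns. Steps 2 and 3 are conditional on this value.

**Step 2: Exceedances must be found.** Let $F_i$ be the event that the procedure reads an entry of column $k_i$, outside row $0$, that is at least $1/i$. Form a second array by replacing all such entries of column $k_i$ by zero. It has $\pi_{k_i}=1/n$, so it is accepted with probability at most $\beta$. With the same internal randomness, the runs on the two arrays coincide outside $F_i$. Hence
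$$
\mathbb P(F_i)\ge\mathbb P(\text{accept})-\beta\ge\frac{1-\beta}2 . \tag{6}
$$

**Step 3: The cost of finding them.** Say that a row $b\ne0$ becomes *exposed* when a nonzero entry of it is first read. For the analysis, add the whole row to the history at that moment. On $F_i$, some read exposes a row with $X_{bk_i}\ge1/i$.

Given the history, an unexposed row has the original law conditioned on some entries being zero. The conditioning event has probability at least $1-\rho\ge1/2$, so conditioning at most doubles any probability. Consider a read in column $k$ of such a row. The conditional probability that it exposes a row with $X_{bk_i}\ge1/i$ is at most
$$
\frac{2\rho i}{K}\quad\text{if }k=k_i,\qquad
\frac{2\rho i}{K}\cdot\frac{M-1}{K-1}\quad\text{if }k\ne k_i .
$$
Multiply by $K/(\rho i)$, and sum over $i$ and over the reads. At most one $i$ has $k_i=k$, so
$$
\sum_{i=1}^M\frac{K}{\rho i}\,\mathbb P(F_i)\le2N\Big(1+\frac{M(M-1)}{K-1}\Big)\le4N .
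$$
By (6), $N\ge(1-\beta)KH_M/(8\rho)$. The first bound follows from $H_M\ge\log(M+1)\ge\frac12\log K$.

**Step 4: Non-adaptive procedures.** Use the law of Step 1 with $M=1$, so that a nonzero row is a uniformly chosen $e_k$. Let $r_k$ be the expected number of reads in column $k$, which now does not depend on the data. The argument of Step 2 gives
$$
\mathbb P(\text{accept}\mid X_0=e_k)-\beta\le\rho r_k/K .
$$
Averaging over $k$ and using (5), we obtain $(1-\beta)/2\le\rho N/K^2$. This is the second bound. ∎

### A.6 Proof of Theorem 4

We use the array model and the value of $\rho$ from Section A.5. Now $\rho\le1/250$. Tracking with any $\varepsilon\le1/2$ implies tracking with $\varepsilon=1/2$, so we take $\varepsilon=1/2$. Terms $o(1)$ refer to letting $n\to\infty$ and then $K\to\infty$, and the second limit is uniform in $\alpha$.

**Step 1: A family of null laws.** Group the columns into $K_2=\lfloor K/2\rfloor$ pairs, and let any remaining column be zero. Set
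$$
J=\Big\lfloor\frac{\log K}{6\log100}\Big\rfloor,\qquad
\ell_j=\lceil K^{1/6}\rceil100^j,\qquad
s_j=\frac{\rho\ell_j}{K_2}\qquad(j\in[J]),
$$
and put $M=\sum_j\ell_j\le3K^{1/3}$. Fix numbers $v_1^+>v_1>v_1^->v_2^+>\dots>v_J^->0$. Let $\theta_{ij}$, for $i\in[K_2]$ and $j\in[J]$, be independent fair bits. Given $\theta$, the rows are i.i.d. and of two types.

- With probability $\rho$, a row is *special*. Choose disjoint sets $I_j\subset[K_2]$ of sizes $\ell_j$ uniformly at random. Both entries of each pair in $I_j$ equal $v_j$, and all other entries are zero.
- Otherwise the row is *ordinary*, and its entries are independent. For each $j$, an entry of pair $i$ lies in $\{v_j^+,v_j^-\}$ with probability $20s_j/(1-\rho)$. With the remaining probability it is zero. If $\theta_{ij}=0$, the odds of $v_j^+$ against $v_j^-$ are $1:19$ in the first column of the pair and $19:1$ in the second. If $\theta_{ij}=1$, they are reversed.

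In a paired column, the probability that an entry is at least $v_j$ is one of
$$
a_j=2s_j+21\sum_{l<j}s_l\in[2s_j,\,2.22s_j],\qquad b_j=a_j+18s_j .
$$
For large $K$, consecutive terms of $a_1<b_1<a_2<\dots<b_J<1$ have ratio at least $9$.

The *limit vector* of a row lists the upper tail probabilities of its entries. For a special row, on a pair $i\in I_j$, it equals $(a_j,b_j)$ if $\theta_{ij}=0$ and $(b_j,a_j)$ if $\theta_{ij}=1$. Its other coordinates equal one. Call any vector of this form a *pattern*. All patterns are rearrangements of one another.

**Step 2: The merging function.** Let $Q=\lceil40/(1-\beta)\rceil$. A pattern is *marked* if its number of pairs of the form $(b_j,a_j)$ is divisible by $Q$. A row is marked if it is special and has a marked pattern, that is, if
$$
\sum_j\sum_{i\in I_j}\theta_{ij}\equiv0\pmod Q .
$$
Define $f(p)=0$ if $p\le2z$ for some marked pattern $z$, and $f(p)=1$ otherwise. This function is monotone and does not depend on $\theta$ or $n$.

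If $\Sigma$ is a sum of independent Bernoulli variables with total variance $V$, then $|\mathbb Ee^{\mathrm i\phi\Sigma}|\le e^{-V(1-\cos\phi)}$. Averaging over the $Q$-th roots of unity gives
$$
\big|\mathbb P(\Sigma\equiv0\bmod Q)-1/Q\big|\le e^{-V(1-\cos(2\pi/Q))}. \tag{7}
$$
In particular, a special row is marked with probability $1/Q+o(1)$.

**Step 3: Marked rows must be rejected.** Condition on row $0$ being marked. By the law of large numbers, with probability $1-o(1)$ the exact p-values of every row are within a factor $1.1$ of its limit vector. On this event $f(e^{1/2}\pi(\mathbf X))=0$, because $1.1e^{1/2}<2$. Every row counted in $p^\star_{1/2}(\mathbf X)$ then has a limit vector $z'\le4z$, for some marked pattern $z$.

If such a row is special, then $z'=z$. Otherwise $z'$, being a different rearrangement of $z$, would exceed $z$ in some coordinate, and hence by a factor of at least $9$. A special row other than row $0$ shares no pair with row $0$ with probability at least $1-M^2/K_2=1-o(1)$. In that case its bits are independent of those of row $0$. By (7), the expected fraction of marked rows is at most $\rho(1/Q+o(1))$.

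If such a row is ordinary, it has at least $2M$ nonzero entries, since a zero entry has tail probability one. The number of nonzero entries in an ordinary row is binomial with mean at most $80\rho M$. This event therefore has probability at most $(40e\rho)^{2M}=\rho\cdot o(1)$, because $40e\rho\le1/2$.

By Markov's inequality, $p^\star_{1/2}(\mathbf X)>\alpha/2$ has conditional probability at most $2\rho/(\alpha Q)+o(1)\le1/10+o(1)$. Condition (P) gives
$$
\mathbb P(\text{reject}\mid X_0\text{ marked})\ge0.9(1-\beta)-o(1). \tag{8}
$$

**Step 4: Marked rows cannot be recognized.** Suppose that $N\le cK\log^2K/\alpha$. Condition on row $0$ being special, with sets $I_j$. Reveal the type of every row, the contents of all special rows, and the internal randomness of the procedure. All of this is independent of $\theta$.

Let $Y_{ij}$ be the number of reads in pair $i$ that return $v_j^+$ or $v_j^-$. Each such read multiplies the posterior odds of $\theta_{ij}$ by $19^{\pm1}$. The probability of any other answer does not depend on $\theta$. At the end of the run, the bits are therefore conditionally independent, with odds between $19^{-Y_{ij}}$ and $19^{Y_{ij}}$.

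A read in pair $i$ increases $Y_{ij}$ with conditional probability at most $40s_j$. The sets $I_j$ are disjoint and $s_j/\ell_j=\rho/K_2$, so
$$
\Xi:=\sum_{j=1}^J\frac1{\ell_j}\sum_{i\in I_j}Y_{ij}
\quad\text{satisfies}\quad
\mathbb E\,\Xi\le\frac{40\rho N}{K_2}\le\frac{240\,c\log^2K}{1-\beta}.
$$
Put $\delta=(1-\beta)/(10Q)$. Since $J\ge(\log K)/60$ for large $K$, we can choose $c=c(\beta)>0$ so that, with probability at least $1-\delta$,
$$
\Xi\le\frac{J\log K}{24\log19}.
$$
On this event there is a $j$ for which at least half of the pairs $i\in I_j$ have $19^{Y_{ij}}\le K^{1/12}$. Each of these bits has posterior variance at least $K^{-1/12}/4$. The bits of row $0$ thus have total posterior variance at least $K^{1/12}/8$. By (7), the posterior probability that row $0$ is marked is $1/Q+o(1)$. Hence
$$
\mathbb P(\text{reject},\,X_0\text{ marked}\mid X_0\text{ special})\le\frac1Q\,\mathbb P(\text{reject}\mid X_0\text{ special})+\delta+o(1).
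$$
Condition (V) holds for each $\theta$, so $\mathbb P(\text{reject}\mid X_0\text{ special})\le\alpha/\rho=(1-\beta)/2$. Dividing by $\mathbb P(X_0\text{ marked}\mid X_0\text{ special})=1/Q+o(1)$ gives
$$
\mathbb P(\text{reject}\mid X_0\text{ marked})\le0.6(1-\beta)+o(1).
$$
This contradicts (8) for large $K$. ∎

### A.7 Proof of Proposition 1

Suppose that $N$ evaluations suffice, and use the array model of Section A.5. Let $J=\lceil8/(1-\beta)\rceil\le K$. Take i.i.d. rows that equal each of $e_1,\dots,e_J$ with probability $\alpha/4$ and are zero otherwise.

Fix $k\le J$, move probability $\eta>0$ from $e_k$ to the zero row, and condition on $X_0=e_k$. As $n\to\infty$, with probability tending to one, $e_k$ is strictly the rarest of the $J$ nonzero rows and has frequency at most $\alpha/2$. In that case $p_0^\star\le\alpha/2$. The procedure thus rejects with probability at least $1-\beta-o(1)$.

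The procedure sees at most $N$ rows, so restoring the original law changes this probability by at most $N\eta$. Under the original law, which satisfies the null, the rejection probability is therefore at least
$$
\frac{J\alpha}{4}\big(1-\beta-N\eta-o(1)\big).
$$
This exceeds $\alpha$ for small $\eta$ and large $n$, contradicting (V). ∎
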